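# Low-logit-rank distillation beyond prefix queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider fully supported binary distributions of length $T$ whose next-bit logits are bounded by $T$ and have rank at most $d$ at every cut. At fixed $d$, Mausberg learns them from $T^{O(d)}$ chosen-prefix samples. Assuming strong pseudorandom functions in $\mathsf{NC}^1$, we show that the exponent remains linear in $d$ under much stronger access. For fixed $0<\theta\le 2/3$ and fixed $d$, a polynomial-time learner needs $T^{\theta d/2-O(1)}$ queries, and a student of that many bits. This holds even if it may condition on any automaton-specified event that has no isolated point or has Hamming diameter below $T^{1-\theta}$, which covers all infilling queries. Under the same assumption, a second construction gives the bound $T^{d/2-O(1)}$ for learners that receive independent samples, condition on arbitrary pairs of strings, and read the log-likelihood of any complete string to $(\log_2T)^2$ binary places. Neither bound survives when the two kinds of access are combined: unconditionally, prefix and pair queries give a learner polynomial jointly in $T$ and $d$.

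**Keywords:** distribution learning, logit rank, subcube conditioning, pair conditioning, pseudorandom functions.

## 1 Introduction

A distiller sees a teacher only through the questions it may ask. For teachers of low logit rank, the choice of questions matters. Golowich, Liu, and Shetty (GLS, 2025) learn such teachers in polynomial time from numerical logits. Mausberg (2026) allows only a sampled next bit at a chosen prefix. His learner uses $\widetilde O_d(T^{6d+15})$ tokens at fixed rank $d$, and he rules out a bound polynomial in both $T$ and $d$ under a cryptographic assumption.

His hard teachers keep their secret in the probabilities of exponentially rare labels. A prefix query almost never produces such a label. Other natural queries reach it directly. An infilling query can fix the rare label and resample earlier tokens, and a likelihood query can score a string that contains it. His simulator handles neither query, so one might hope that they remove the rank from the exponent. Do they?

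Under his assumption, they do not. We construct one family of teachers that resists infilling and a large class of other conditioning events, and another that resists likelihood queries and comparisons. We also show where such constructions must stop. A learner that can both sample continuations and compare distant strings runs in joint polynomial time.

### 1.1 Results and their scope

Section 2 defines the class $\mathcal C_{T,d}$ and the queries. An event is *$r$-local* if it has no isolated point in the hypercube or has Hamming diameter less than $r$. Subcubes, Hamming balls, and pairs of strings at distance less than $r$ are examples. A prefix query is answered by one subcube query.

In the lower bounds, $d$ is fixed. A *polynomial-time learner* reaches total variation (TV) error $0.01$ with probability $0.99$. Its training and generation times are polynomials in $T$ whose degrees may depend on $d$ in any way.

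**Theorem 1 (Local conditioning).** *Assume that strong pseudorandom functions exist in $\mathsf{NC}^1$. Fix a rational $0<\theta\le2/3$ and an integer $d\ge18/\theta$. Consider polynomial-time learners for $\mathcal C_{T,d}$ that condition on automaton-specified $T^{1-\theta}$-local events. No such learner makes only $O(T^{\theta d/2-9})$ queries, and none always returns a student of $O(T^{\theta d/2-8})$ bits.*

At $\theta=2/3$, this gives exponent $d/3-9$ for infilling. Mausberg's exponent is therefore optimal up to a constant factor, even with this stronger access.

**Theorem 2 (Likelihoods and comparisons).** *Make the same assumption and fix $d\ge18$. Consider polynomial-time learners for $\mathcal C_{T,d}$ that use independent samples, arbitrary pair queries, and log-likelihoods of complete strings rounded to $\lceil(\log_2T)^2\rceil$ binary places. No such learner makes only $O(T^{d/2-9})$ queries, and none always returns a student of $O(T^{d/2-8})$ bits.*

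**Theorem 3 (Prefixes and pairs together).** *For $T\ge32$, $d\ge1$, $P\in\mathcal C_{T,d}$, and $0<\varepsilon,\delta<1/2$, a uniform randomized learner using prefix queries and pair queries returns a standalone sampler $Q$ with*
$$\Pr\{\mathrm{TV}(P,Q)\le\varepsilon\}\ge1-\delta.$$
*Its queries, training bit operations, description length, and generation cost are polynomial in $T$, $d$, $1/\varepsilon$, and $\log(1/\delta)$.*

Theorem 3 needs no probability floor. It shows that arbitrary pairs cannot be added to Theorem 1, and that prefix queries cannot be added to Theorem 2.

It also cannot be proved by simulating a logit oracle. Proposition 13 of Mausberg (2026) shows that estimating a root logit to error $\xi\le1/6$ takes $\Omega(e^{2T}/\xi^2)$ prefix queries. The two teachers in that proof have fair bits after the root, so a pair query to either is a fair coin or a root query. The same bound therefore holds with pairs.

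### 1.2 The conditional-sampling question

GLS (2025, Problem 6.2) ask whether conditional samples suffice for polynomial-time learning. Mausberg's negative answer concerns conditioning on prefixes. Distribution testing uses a more general oracle that conditions on arbitrary sets (Chakraborty et al., 2013; Canonne et al., 2015). Two standard restrictions allow only subcubes (Bhattacharyya and Chakraborty, 2018), or only pairs and the whole domain (Canonne et al., 2015).

For binary teachers of exact logit rank, our theorems settle all three versions. The answer is yes for the general oracle. Under the cryptographic assumption, it is no for each restriction.

### 1.3 Relation to earlier work

The closest lower bound is Theorem 3 of Mausberg (2026). From it we take the plan of running a Barrington program on emitted copies of an input and masking inconsistent copies with a counter. That plan builds on Angluin and Kharitonov (1991) and Kearns et al. (1994). We keep the rank fixed by counting squared distances, a familiar low-rank test for equality. Our final test reads the whole truth table of a restricted pseudorandom function, as in Razborov and Rudich (1997). The main new steps are the two ways of protecting rare outcomes in Sections 4 and 5. Access to samples together with point probabilities was studied by Canonne and Rubinfeld (2014).

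The predictor in Section 6.2 is a variant of the GLS linear program and its determinant analysis. Its tables go back to Angluin (1987) and Beimel et al. (2000). Comparing probabilities against reference points is a technique of Canonne et al. (2015). The weights in Lemma 9 resemble those of the log-determinant rank heuristic (Fazel et al., 2003). The new difficulty is that comparisons leave polynomially many offsets unknown, and the learner must choose them so that its tables behave like low-rank matrices. Liu and Moitra (2025) need only prefix queries, but they assume low rank of the probability matrices.

## 2 Model and preliminary facts

For a fully supported distribution $P$ on $\{0,1\}^T$ and a prefix $h$ with $|h|<T$, put
$$\ell(h)=\tfrac12\log\frac{P(1\mid h)}{P(0\mid h)}.$$
Thus $P(1\mid h)=\sigma(2\ell(h))$, where $\sigma(x)=1/(1+e^{-x})$. We write $P\in\mathcal C_{T,d}$ if $|\ell|\le T$ and, for each $t<T$, the matrix $(\ell(hf))_{|h|=t,\ |f|<T-t}$ has rank at most $d$. A student is a probabilistic program with no access to $P$. We take $\varepsilon$ and $\delta$ to be powers of two.

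The queries are as follows. All sampled replies use fresh randomness.

- A *prefix query* $h$ returns a bit from $P(\cdot\mid h)$.
- An *event query* specifies a nonempty $S\subseteq\{0,1\}^T$ by a deterministic automaton reading from left to right. It returns a string from $P(\cdot\mid S)$.
- A *pair query* returns a string from $P(\cdot\mid\{z,z'\})$, for distinct complete strings $z,z'$.
- A *likelihood query* returns $\log_2P(z)$ for a complete string $z$, rounded to the nearest multiple of $2^{-\lceil(\log_2T)^2\rceil}$.

An independent sample counts as one query. A point of $S$ is *isolated* if none of its $T$ Hamming neighbors is in $S$.

We describe hard teachers by their base-two log odds $\lambda(h)=2\ell(h)/\log2$. Suppose a state in $\mathbb R^d$ is updated by a linear map depending on the position and the emitted bit, and $\lambda(h)$ is a position-dependent linear function of the state. Every later logit is then linear in the state at any given cut, so the rank is at most $d$.

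Define the *cost* of a bit after $h$ to be $1$ if $\lambda(h)=0$. Otherwise the likelier bit costs $0$ and the other costs $|\lambda(h)|$. Let $c(z)$ be the total cost of a string or prefix $z$. If every nonzero $|\lambda|$ is at least $B$, each bit has probability between $2^{-\mathrm{cost}}/(1+2^{-B})$ and $2^{-\mathrm{cost}}$. Hence
$$(1-\eta)\,2^{-c(z)}\le P(z)\le2^{-c(z)},\qquad \eta=T2^{-B}.\tag{1}$$

## 3 A pseudorandom table at fixed rank

### 3.1 The premise and the parameters

We assume a family of keyed functions $\{0,1\}^\kappa\to\{0,1\}$ that uniform polynomial-time algorithms with adaptive queries cannot distinguish from a random function. Each fixed-key function has a bounded-fan-in circuit of depth $O(\log\kappa)$, uniformly in the key. This is Mausberg's premise, and it follows from decisional Diffie–Hellman (Naor and Reingold, 2004).

By Barrington (1989), each function is computed by $L=\kappa^{O(1)}$ instructions. An instruction reads one input bit and applies one of two permutations to five states. The final state determines an output sign.

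Fix a rational $0<\theta\le1$ and $d\ge18/\theta$. Put $k=d-15$, $B=\kappa$, and $T=\kappa^a$ for a constant integer $a$. Let $q=2^m$ be the largest power of two not exceeding $T^{\theta/2-1/(4k)}$. This exponent is positive because $\theta k\ge3$. Set
$$n=km,\qquad N=2^n,\qquad T_0=(L+1)n.$$
Since $n=O(\log\kappa)$, we can choose $a$ so that, for all large $\kappa$,
$$BLT_0\le T^{1/(4k)},\qquad\text{and hence}\qquad BLT_0q^2=o(T^\theta).\tag{2}$$
The number $\eta$ in (1) is negligible in $\kappa$. The number $N$ is polynomial in $\kappa$ and satisfies
$$N\ge2^{-k}T^{\theta k/2-1/4}\ge2^{-k}T^{\theta d/2-31/4}.\tag{3}$$
Let $F$ be the keyed function restricted to inputs $x0^{\kappa-n}$ with $x\in\{0,1\}^n$.

### 3.2 The common core

Both teachers use a *core* of $T_0$ tokens. The first $n$ are fair. They spell $X\in\{0,\dots,q-1\}^k$, with the most significant digit of each coordinate first. Then $L$ rounds spell vectors $A^{(1)},\dots,A^{(L)}$ in the same format.

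Suppose the next token is the digit of weight $w$ in $A^{(j)}_i$. Let $\rho$ be $X_i$ minus the value of the digits of $A^{(j)}_i$ already written. This token has log odds
$$\lambda=B(2\rho-2w+1).$$
On every prefix, $B\le|\lambda|\le3qB$. If the earlier digits are correct, then $0\le\rho<2w$, and the likelier bit is the corresponding digit of $X_i$.

Run the branching program with instruction $j$ reading its bit from $A^{(j)}0^{\kappa-n}$. Let $R\in\{-1,1\}$ be its output, and put
$$C=\sum_{j=1}^L\|X-A^{(j)}\|_2^2\in\{0,1,\dots,Lkq^2\}.$$
If $C=0$, then $R=2F(X)-1$.

**Lemma 4 (Linear updates).** *The $k+4$ registers $(1,X_1,\dots,X_k,\|X\|_2^2,\rho,C)$ can be maintained by linear updates. Five further registers make $R$ a linear readout.*

*Proof.* An input digit $y$ of weight $w$ adds $2ywX_i+yw^2$ to the squared norm and then adds $yw$ to $X_i$. At the start of a round, add $\|X\|_2^2$ to $C$. At the start of coordinate $i$, set $\rho=X_i$. A copy digit $y$ of weight $w$ performs
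$$C\leftarrow C-2yw\rho+yw^2,\qquad\rho\leftarrow\rho-yw.$$
This increment of $C$ equals the increment of $\rho^2$. The increments over coordinate $i$ therefore sum to $(X_i-A^{(j)}_i)^2-X_i^2$, as required. Each update is linear for fixed $y$. The other five registers hold the indicator vector of the program state. ∎

### 3.3 Simulation implies a lower bound

**Lemma 5 (Incompressibility).** *Suppose each key gives a possibly random teacher in $\mathcal C_{T,d}$ whose output contains, at public positions, a uniform $X\in\{0,1\}^n$ and a bit $Y$ with $\Pr\{Y\ne F(X)\}\le\eta$. Suppose a polynomial-time simulator takes an arbitrary truth table and answers queries with $T$-bit replies. If, given the table of $F$, it reproduces the transcript of every polynomial-time learner within TV $o(1)$, then no polynomial-time learner uses $o(N/T)$ queries or always returns $o(N)$ bits.*

*Proof.* We build a distinguisher from such a learner. Read all $N$ values of the restricted challenge function $H$. Run the learner against the simulator, enforcing its resource bounds. Draw $N^3$ samples from the student, capping each run. Let $\widehat H(x)$ be the majority label among samples with input $x$, with a fixed default. Accept if $\widehat H$ and $H$ agree on at least $0.9N$ inputs.

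Suppose $H=F$. With probability at least $0.99-o(1)$, the student's law of $(X,Y)$ is within $0.02$ of the uniform law on the graph of $F$. Let $a_x$ and $b_x$ be its probabilities of input $x$ with the right and wrong label. Then
$$\sum_x\bigl(|a_x-1/N|+b_x\bigr)\le0.04,$$
so $a_x-b_x>1/(2N)$ for at least $0.92N$ inputs. By Hoeffding's inequality, the vote at each such input fails with probability at most $e^{-N/8}$. The acceptance probability is at least $0.99-o(1)$.

Suppose $H$ is random. Fix the coins of the learner and of the student's runs. The table $\widehat H$ is then determined by the student's description, and also by the sequence of replies. Under either resource bound, it lies in a set of $2^{o(N)}$ tables that does not depend on $H$. Each fixed table passes with probability at most $e^{-0.32N}$. The acceptance probability is $o(1)$, contradicting pseudorandomness. ∎

By (3), $T^{\theta d/2-8}=o(N)$. Theorems 1 and 2 therefore reduce to constructing teachers and simulators.

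## 4 A teacher that resists local conditioning

The only strings whose probabilities expose the hidden program will be far apart. Each will also be much less likely than all of its neighbors.

### 4.1 Teacher probabilities and rank

Let $\theta\le2/3$ and $r=\lceil T^{1-\theta}\rceil$, so that $r\ge\max\{q,2\}$. Follow each core token $y$ by $r-1$ *echo* tokens with log odds $B(2y-1)$. Pad to length $T-1$ with tokens of log odds $-B$. Echoes and padding leave the core registers unchanged.

Call a prefix of length $T-1$ *valid* if every echo equals its core token and all padding is zero. Let $u$ be the indicator of validity. Distinct valid prefixes are at distance at least $r$. Put
$$\Delta=6rBT_0,\qquad G=(\Delta+B)Lkq^2+B.$$
The final token $Y$ has log odds
$$\lambda=(\Delta+B)C+BuR-(2G+\Delta)(1-u).\tag{4}$$

For the rank, keep the first $k+4$ registers of Lemma 4 and one register for the latest core token. Add a ten-dimensional vector indicating the pair consisting of the program state and the latest core token. A wrong echo or a nonzero padding bit sends this vector to zero. These updates are linear, and $u$ and $uR$ are linear readouts. The rank is at most $k+15=d$.

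Every nonzero $|\lambda|$ lies between $B$ and $2G+\Delta=O(rBLT_0q^2)$, which is $o(T)$ by (2). So the teacher is in $\mathcal C_{T,d}$ for large $\kappa$, and (1) applies. Except with probability $\eta$, every biased token takes its likelier value, and then $Y=F(X)$.

### 4.2 Simulating an event

Divide the complete strings into three types. The bounds below follow from (4).

| Type | Condition | Cost of the final token |
|---|---|---|
| sensitive | $u=1,\ C\ge1,\ Y=0$ | in $[\Delta,G]$ |
| remote | $u=0,\ Y=1$ | at least $G+\Delta$ |
| ordinary | all other strings | at most $B$ |

The cost of a nonsensitive string depends only on the string and on $F(X)$. Define $\tilde c$ from $c$ by deleting the term $BR$ on sensitive strings. Then $\tilde c$ is computable from the truth table of $F$, and the bounds in the table hold for $\tilde c$ as well.

**Lemma 6 (Local events do not expose the program).** *If $S$ is nonempty and $r$-local, the distributions on $S$ proportional to $2^{-c}$ and to $2^{-\tilde c}$ are within TV $2^{2-B}$.*

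*Proof.* The following estimates hold for both weightings. By (1), the prefixes of length $T-1$ have total weight at most $2$. All sensitive strings together thus have weight at most $2^{1-\Delta}$. All remote strings together have weight at most $2^{1-G-\Delta}$.

A prefix within distance $r$ of a valid prefix has cost at most
$$3qBT_0+rBT_0+rB\le\Delta-2B.\tag{5}$$
The three terms bound the costs of the core, the echoes, and the padding.

If $S$ has no sensitive string, the two distributions are equal. Otherwise fix a sensitive $z\in S$.

Suppose $S$ contains an ordinary string within distance $r$ of $z$. By (5), that string has weight at least $2^{B-\Delta}$. The sensitive strings then have conditional mass at most $2^{1-B}$ under both weightings. The weights agree elsewhere, which proves the bound.

Suppose there is no such string. Every neighbor of $z$ is ordinary: flipping the last bit gives a valid prefix with $Y=1$, and flipping any other bit gives an invalid prefix with $Y=0$. Hence $z$ is isolated in $S$, and so $S$ has diameter less than $r$. Two distinct sensitive strings are at distance at least $r$, so every other point of $S$ is remote. By (5), $z$ has weight at least $2^{2B-\Delta-G}$. Both distributions therefore give $z$ mass at least $1-2^{1-2B}$. ∎

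*Proof of Theorem 1.* Answer an event $S$ by sampling from it with weights $2^{-\tilde c}$, using the supplied truth table in place of $F$. By (1) and Lemma 6, each reply has negligible TV error when the table is that of $F$. Coupling replies until their first disagreement gives transcript error $o(1)$.

It remains to sample in polynomial time. The weight $2^{-\tilde c}$ is a product over positions. Each factor depends on the current bit, the first $k+4$ registers of Lemma 4, the latest core token, and validity so far. These are $O(d)$ integers of polynomial magnitude, so they take polynomially many joint values at fixed $d$. Form the product of this layered automaton with the automaton for $S$. Backward summation computes the total accepting weight from each state, using numbers of polynomial bit length. Forward sampling then has negligible rounding error. Lemma 5 and (3) complete the proof. ∎

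## 5 A teacher whose likelihoods cancel the secret

A likelihood query reports only the total cost of a string. We let later tokens subtract the secret term that the label added. Normalization prevents this cancellation on every continuation, so we confine the exception to a random password.

### 5.1 Teacher probabilities and rank

Take $\theta=1$ and a uniformly random $\pi\in\{0,1\}^\kappa$. Emit the core without echoes. Then emit a label $Y$, a flag $Z$, a block $W$ of $\kappa$ bits, and padding with log odds $-B$. Write $D=(1-Y)R$, and let $\mathrm{wt}$ denote Hamming weight. The label and flag have log odds
$$\lambda_Y=B(2C+R),\qquad\lambda_Z=B(4C-2-D).$$
If $Z=1$ and $W_{<j}=\pi_{<j}$, the bit $W_j$ has log odds
$$B(2\pi_j-1)\bigl(2-D+\mathrm{wt}(\pi_{<j})+1-\pi_j\bigr).\tag{6}$$
Otherwise its log odds are $-B$.

The core needs $k+9$ registers. After $Y$ it suffices to keep $(1,C,D)$. After $Z$ it suffices to keep $(1,v,vD)$, where $v$ indicates that $Z=1$ and the password has been followed so far. All updates and readouts are linear.

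Every nonzero $|\lambda|$ is at least $B$ and at most $O(BLq^2+B\kappa)=o(T)$. So the teacher is in $\mathcal C_{T,d}$ for large $\kappa$. Except with probability $\eta$, it emits a uniform $X$, exact copies, the label $F(X)$, and then zeros.

### 5.2 The cancellation

*Proof of Theorem 2.* Consider a string with $W\ne\pi$. If $Z=0$, the block $W$ costs $B\,\mathrm{wt}(W)$. If $Z=1$, let $j$ be the first position where $W$ and $\pi$ differ. The earlier bits cost nothing. By (6), bit $j$ costs $B(2-D+\mathrm{wt}(W_{\le j}))$, and the later bits cost $B\,\mathrm{wt}(W_{>j})$. In both cases the block costs
$$B\bigl(Z(2-D)+\mathrm{wt}(W)\bigr),$$
which does not involve $\pi$.

If $C=0$, then $R$ and $D$ are determined by the string and $F(X)$. If $C\ge1$, the label costs $B(2C(1-Y)+D)$ and the flag costs $B(1-Z)(4C-2-D)$. The three parts sum to
$$B\bigl(2C(1-Y)+(1-Z)(4C-2)+2Z+\mathrm{wt}(W)\bigr),$$
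and $D$ has canceled. These formulas define an integer $\tilde c(z)=O(T^2)$ for every $z$. It is computable from the truth table, is independent of $\pi$, and equals $c(z)$ whenever $W\ne\pi$.

The simulator answers a likelihood query by $-\tilde c(z)$ and a pair query by sampling with weights $2^{-\tilde c}$. For a sample, it returns a uniform $X$, exact copies, the table value at $X$, and zeros.

By (1), $|\log_2P(z)+c(z)|\le2\eta$. For large $\kappa$ this is less than half the rounding step, so the true likelihood reply is exactly $-c(z)$. Thus every reply has negligible error unless the query contains a string with $W=\pi$. The simulated run is independent of $\pi$, so each of its queries contains such a string with probability at most $2^{1-\kappa}$. Coupling until the first such query or first disagreement gives transcript error $o(1)$. Apply Lemma 5 and (3). ∎

## 6 Joint polynomial learning from prefixes and pairs

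Comparisons determine differences of log-likelihoods only when those differences are small. We express every logit as a linear function of polynomially many unknown reference values. The learner guesses those values and runs a table-based predictor. Too many mistakes yield a quadratic constraint that the true values satisfy, and this can happen only polynomially often.

### 6.1 Logits with unknown offsets

Put
$$b=\lceil\log_2(T/\varepsilon)\rceil+2,\qquad p=2T^2,\qquad U=3T^3+2b.$$
Index the coordinates of $\mathbb R^p$ from zero. A *basic inequality* has the form $g_i-g_j\ge s$, where $s$ is an integer and $|s|\le2U$. There are at most $5Up^2$ of them. Norms without subscripts are Euclidean or operator norms.

**Lemma 7 (Comparison features).** *Let $0<\xi\le\varepsilon/(8T)$. Using prefix and pair queries, one can assign to each requested prefix $h$ a cached rational vector $\phi(h)\in\mathbb R^p$ with $\|\phi(h)\|\le U$, and a basic inequality $I(h)$. With probability at least $1-\delta/2$, there is one vector $g^*$, with $g^*_0=1$ and $\|g^*\|\le U$, such that for all requested $h$:*

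1. *$|\langle g^*,\phi(h)\rangle-\ell(h)|\le\xi$, and $g^*$ satisfies $I(h)$.*
2. *Every $g$ with $g_0=1$ that satisfies $I(h)$ has $|\sigma(2\langle g,\phi(h)\rangle)-P(1\mid h)|\le\varepsilon/(8T)$.*

*Requests may be adaptive. The time is polynomial in $T$, $1/\xi$, $\log(1/\delta)$, and a bound on the number of requests.*

The proof is in Appendix A.1.

### 6.2 Many mistakes force a large determinant

Fix an integer $K\ge1$, and put $\gamma=\varepsilon/(4T^2)$ and $\tau=\gamma/(4K)$. Let $A$ be any real function on words of length less than $T$. Let $\mathcal W$ be a list of at most $K$ such words.

For $0\le t<T$, split each word of $\mathcal W$ of length at least $t$ after its $t$th bit. Let $\mathcal H_t$ be the set of first parts and $\mathcal F_t$ the set of second parts. Include the empty word in $\mathcal H_0$ and in every $\mathcal F_t$. Let $\mathcal H_{-1}$ and $\mathcal F_T$ be empty sets. The *table* at cut $t$ is
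$$M_t=(A(hf)),\qquad h\in\mathcal H_t\cup\mathcal H_{t-1}\{0,1\},\quad f\in\mathcal F_t\cup\{0,1\}\mathcal F_{t+1}.$$
It has at most $25K^2$ entries.

To predict at a word $y$, put $\alpha_0=1$. Seek $\alpha_t\in[-1,1]^{\mathcal H_t}$, for $1\le t\le|y|$, such that
$$\Bigl|\sum_{h\in\mathcal H_{t-1}}\alpha_{t-1}(h)A(hy_tf)-\sum_{h\in\mathcal H_t}\alpha_t(h)A(hf)\Bigr|\le2\tau\qquad(f\in\mathcal F_t).\tag{7}$$
A fixed deterministic solver selects a solution. The prediction is $\widehat A(y)=\sum_h\alpha_{|y|}(h)A(h)$, which uses only table entries. Call $y$ a *mistake* if (7) is infeasible or $|\widehat A(y)-A(y)|>T\gamma$.

**Lemma 8 (Mistake certificate).** *Start from the empty list and append $K$ words, each a mistake for the list before it. Then some final table $M$ satisfies*
$$\det(I+MM^\top/\tau^2)\ge2^{K/(2T)}.$$

*Proof.* Call a vector $x$ *new* relative to the columns of a matrix $V$ if $\|x-V\beta\|>\tau$ whenever $\|\beta\|\le1$. Appending a new column multiplies $\det(I+VV^\top/\tau^2)$ by
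$$1+x^\top(\tau^2I+VV^\top)^{-1}x=1+\min_\beta\bigl(\|\beta\|^2+\|x-V\beta\|^2/\tau^2\bigr)\ge2.$$
We charge each mistake to a row or column of a final table. It will be new relative to the earlier charged rows, or columns, of that table.

Suppose (7) is infeasible. Assume that each row $y_{\le t}$, on the current columns of $M_t$, is entrywise within $\tau$ of a combination of the rows in $\mathcal H_t$ with coefficients in $[-1,1]$. At $t=0$ this holds exactly. With these coefficients, both sums in (7) are within $\tau$ of $A(y_{\le t}f)$, a contradiction. So some row $y_{\le t}$ has no such approximation. Charge that row. It is new because all earlier charged rows at this cut are in the current $\mathcal H_t$.

Suppose instead that the prediction is inaccurate. The sums $\sum_h\alpha_t(h)A(hy_{>t})$ equal $A(y)$ at $t=0$ and $\widehat A(y)$ at $t=|y|$. So the sums at some $t-1$ and $t$ differ by more than $\gamma$. The coefficients in (7) form a vector $v$ indexed by the rows of $M_t$, with $\|v\|\le2\sqrt K$. Its inner product with the column $x$ indexed by $y_{>t}$ exceeds $\gamma$ in magnitude. The earlier charged columns are in the current $\mathcal F_t$, so its inner product with each is at most $2\tau$ in magnitude. For $\|\beta\|\le1$,
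$$\|x-V\beta\|>\frac{4K\tau-2\tau\sqrt K}{2\sqrt K}\ge\tau.$$
Charge this column.

Some table receives at least $K/(2T)$ charges of one kind. The charged vectors are distinct, and the remaining rows or columns cannot decrease the determinant. Transposing $M$ leaves the determinant unchanged. ∎

### 6.3 A constraint on the offsets

For a positive semidefinite matrix $\Phi$, put $\dim_\tau\Phi=\operatorname{tr}\bigl(\Phi(\tau^2I+\Phi)^{-1}\bigr)$. This quantity is monotone in the semidefinite order.

**Lemma 9 (Quadratic constraint).** *Let $M(g)=\sum_ig_iM_i$ be a linear family of matrices, and let $\Omega$ be a positive definite $p\times p$ matrix. Define*
$$\Phi=\sum_{i,j}(\Omega^{-1})_{ij}M_iM_j^\top,\qquad V=(\tau^2I+2\Phi)^{-1},\qquad\Psi_{ij}=\operatorname{tr}(M_i^\top VM_j).$$
*Then $\Psi$ is positive semidefinite and $\|\Psi\|\le\sum_i\|M_i\|_F^2/\tau^2$. For every $g$ with $g^\top\Omega g\le2$:*

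1. *$\operatorname{tr}(\Omega^{-1}\Psi)\ge\frac12\dim_\tau\bigl(M(g)M(g)^\top\bigr)$.*
2. *If $M(g)$ is within Frobenius distance $\tau$ of a matrix of rank at most $d$, then $g^\top\Psi g\le d+1$.*

*Proof.* We have $g^\top\Psi g=\|V^{1/2}M(g)\|_F^2$ and $V\preceq I/\tau^2$. These give positivity and the stated bound on $\operatorname{tr}\Psi$, hence on $\|\Psi\|$.

Let $w_j$ be the columns of $\Omega^{-1/2}$, so that $\Phi=\sum_jM(w_j)M(w_j)^\top$. Write $g=\sum_j\beta_jw_j$, where $\|\beta\|^2=g^\top\Omega g\le2$. Cauchy–Schwarz gives $M(g)M(g)^\top\preceq2\Phi$. Part 1 follows from
$$\operatorname{tr}(\Omega^{-1}\Psi)=\operatorname{tr}(V\Phi)=\tfrac12\dim_\tau(2\Phi).$$

The same matrix inequality gives $\|V^{1/2}M(g)\|\le1$. Let $\Pi$ project onto the row space of the low-rank approximation. Then $\|V^{1/2}M(g)\Pi\|_F^2\le d$. Also $\|M(g)(I-\Pi)\|_F\le\tau$, so $\|V^{1/2}M(g)(I-\Pi)\|_F^2\le1$. Adding the two bounds proves part 2. ∎

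### 6.4 Algorithm and analysis

With $\tau=\gamma/(4K)$, define
$$\Gamma=2+\bigl\lceil\log_2(1+50K^2U^4/\tau^2)\bigr\rceil.$$
Let $K$ be the least power of two with $K\ge16Tdp\Gamma^2$. It exists and is polynomially bounded, since $\Gamma=O(\log(KT/\varepsilon))$. Set
$$J=p\Gamma,\qquad\xi=\frac{\tau}{5K},\qquad E=K(J+5Up^2),\qquad n_0=\frac2\varepsilon\Bigl\lceil\log_2\frac{2E}\delta\Bigr\rceil.$$

The student associated with a set of tables solves (7) at each generated prefix $y$. It emits one with a dyadic probability within $\varepsilon/(8T)$ of $\sigma(2\widehat A(y))$. If the program is infeasible, it emits a fair bit.

**Algorithm 1** (Learning from prefixes and pairs)

1. Set $\Omega=I/U^2$. Start an empty list of inequalities.
2. Minimize $g^\top\Omega g$ subject to $g_0=1$ and the listed inequalities. Set $A(h)=\langle g,\phi(h)\rangle$, and empty $\mathcal W$.
3. Form the current tables. Draw $n_0$ fresh complete samples by prefix queries. If $g$ violates $I(y)$ for a proper prefix $y$ of a sample, list $I(y)$ and go to step 2.
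4. If none of these prefixes is a mistake, return the current student. Otherwise append one mistake to $\mathcal W$. If $\mathcal W$ has fewer than $K$ entries, go to step 3.
5. Select a table satisfying Lemma 8. Compute $\Psi$ from Lemma 9 for the family $M(x)=(\langle x,\phi(hf)\rangle)$ on its rows and columns. Add to $\Omega$ a rounded matrix $\Psi'$ satisfying
$$\frac{\Psi}{4dJ}\preceq\Psi'\preceq\frac{\Psi}{4dJ}+\frac{I}{2JU^2},\tag{8}$$
and go to step 2.

Return the fair-bit generator if step 2 is infeasible or step 3 would run more than $E$ times. The number of feature requests is then polynomially bounded in advance.

*Proof of Theorem 3.* We first prove termination on the event in Lemma 7.

Each table $M(g^*)$ differs from a submatrix of a true logit matrix by at most $5K\xi=\tau$ in Frobenius norm. Initially $g^{*\top}\Omega g^*\le1$. While this value is at most $2$, Lemma 9 and (8) show that an update increases it by at most
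$$\frac{d+1}{4dJ}+\frac1{2J}\le\frac1J.$$
It therefore stays at most $2$ through the first $J$ updates. Since $g^*$ is feasible in step 2, the minimizer has $g^\top\Omega g\le2$ and $\|g\|^2\le2U^2$.

Consider the table $M=M(g)$ selected in step 5. It has $\|M\|_F^2\le50K^2U^4$. Each eigenvalue $x$ of $MM^\top/\tau^2$ thus satisfies
$$\log_2(1+x)\le\Gamma\frac{x}{1+x},$$
because $(1+x)\log_2(1+x)\le x\bigl(\log_2(1+x)+2\bigr)$. Summing over eigenvalues and applying Lemma 8 gives
$$\dim_\tau(MM^\top)\ge\frac K{2T\Gamma}\ge8dJ.$$
By Lemma 9, $\operatorname{tr}(\Omega^{-1}\Psi')\ge1$. Hence each update at least doubles $\det(U^2\Omega)$, which starts at one.

On the other hand, $\|\Psi\|\le25K^2U^2/\tau^2$. After $J$ updates we would have
$$\|U^2\Omega\|\le\tfrac32+25K^2U^4/\tau^2<2^\Gamma,$$
and so $\det(U^2\Omega)<2^{p\Gamma}=2^J$. Thus fewer than $J$ updates occur. Each restart in step 3 lists a new basic inequality. Step 2 therefore runs at most $J+5Up^2$ times, and the algorithm returns in step 4 within $E$ rounds.

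For accuracy, call a prefix *wrong* if the current student's next-bit probability differs from the teacher's by more than $\varepsilon/(2T)$. On the event in Lemma 7, a tested prefix that is not a mistake and whose inequality holds has discrepancy at most
$$\frac\varepsilon{8T}+\frac{T\gamma}2+\frac\varepsilon{8T}<\frac\varepsilon{2T}.$$
So the samples in the accepting round contain no wrong prefix.

Each round fixes its student before drawing its samples. Suppose a teacher sample contains a wrong prefix with probability above $\varepsilon/2$. The round then sees none with probability at most $e^{-\varepsilon n_0/2}\le\delta/(2E)$. Take a union bound over the rounds and the failure event of Lemma 7. With probability at least $1-\delta$, the returned student has wrong-prefix probability at most $\varepsilon/2$.

Couple teacher and student maximally at each step while their prefixes agree. A first disagreement at a wrong prefix has probability at most $\varepsilon/2$. A first disagreement elsewhere has probability at most $T\cdot\varepsilon/(2T)$. Hence $\mathrm{TV}(P,Q)\le\varepsilon$. Appendix A.2 bounds the bit costs. ∎

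## 7 Consequences and remaining questions

Under the pseudorandom-function assumption, neither access model of Theorems 1 and 2 admits a learner with cost $f(d)\,\mathrm{poly}(T)$, for any function $f$. To see this, fix $d$ large enough that the lower bound exceeds the polynomial. The special case of prefix queries answers a question in Section 8 of Mausberg (2026). The bounds on description length also show that an efficiently trained student can be much larger than its teacher, which has only $O(Td^2)$ parameters.

These obstructions are computational. Mausberg's Theorem 23 learns the class from polynomially many independent samples with an $\mathsf{NP}$ oracle, so removing the assumption from either lower bound would prove $\mathsf P\ne\mathsf{NP}$.

Several gaps remain. For infilling, the coefficient of $d$ in the optimal query exponent lies between $1/3$ and $6$ under our assumption. We do not know whether comparisons at distance $T/\log T$, together with prefix queries, permit joint polynomial learning. Theorem 2 uses rounded likelihoods, and its cancellation is not exact at infinite precision. Theorem 3 assumes exact rank and does not cover the average-case approximation of GLS.

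## A Deferred proofs and details

### A.1 Comparison features

*Proof of Lemma 7.* Consider a coin with success probability $\sigma(2x)$. The value of $x$ clipped to $[-b-3,b+3]$ is an $O(e^{2b})$-Lipschitz function of that probability. Since $e^{2b}$ is polynomial in $T/\varepsilon$, polynomially many tosses estimate the clipped value within $\xi/4$. Comparing the magnitude of the estimate with $b+5/2$ gives one of two outcomes:

- a *value* $\hat x$ with $|\hat x|\le b+3$ and $|\hat x-x|\le\xi/4$;
- a *sign* $s\in\{-1,1\}$ with $sx\ge b+2$.

Call this a measurement. Divide the failure allowance $\delta/2$ among the polynomially many estimates below. Each uses fresh tosses, so the union bound applies to adaptive requests. Assume that all are accurate.

Put $\psi(z)=\frac12\log P(z)$ for strings and prefixes. For complete strings, $\psi(z)\in[-T(T+1),0]$, and a pair query is a coin with $x=\psi(z)-\psi(z')$.

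Maintain a list of complete strings $z_1,z_2,\dots$, called anchors. To *locate* a string $z$, measure it against each anchor. If some measurement returns a value, use that anchor and that offset. Otherwise make $z$ a new anchor with offset zero. A string that is already an anchor also has offset zero.

The values of $\psi$ at distinct anchors differ by more than one, so there are at most $T(T+1)+1<p$ anchors. The learner aborts if this bound is exceeded. Define $g^*_0=1$ and $g^*_i=\psi(z_i)$, with zeros in the coordinates never used. Then $\|g^*\|\le3T^3$.

For a requested prefix $h$, first measure its next-bit coin. If this returns a value $\hat x$, put $\phi(h)=\hat x e_0$ and let $I(h)$ be $g_0-g_0\ge0$. Both conclusions follow.

Suppose it returns a sign $s$. For each $y\in\{0,1\}$, extend $hy$ to a complete string $hyw$ as follows. Estimate each next-bit probability within $\xi/(8T)$, and append a bit whose empirical frequency is at least $1/2$. Its true probability is at least $1/3$. The same estimates therefore give $\frac12\log P(w\mid hy)$ within $\xi/4$, including rounding.

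Locate $hyw$ at an anchor $i_y$. Since $\psi(hy)=\psi(hyw)-\frac12\log P(w\mid hy)$, we obtain a rational $a_y$ with
$$|\psi(hy)-g^*_{i_y}-a_y|\le\xi/2,\qquad|a_y|\le b+3+T/2.$$
Put $a=a_1-a_0$, and define
$$\phi(h)=ae_0+e_{i_1}-e_{i_0},\qquad I(h):\ s(g_{i_1}-g_{i_0})\ge\lceil b-sa\rceil.$$
Then $\|\phi(h)\|\le U$, and $I(h)$ is basic.

The identity $\ell(h)=\psi(h1)-\psi(h0)$ gives the approximation in part 1. It follows that $s\langle g^*,\phi(h)\rangle\ge b+1$, so $g^*$ satisfies $I(h)$. If $g_0=1$ and $g$ satisfies $I(h)$, then $s\langle g,\phi(h)\rangle\ge b$. Both probabilities in part 2 are then within $e^{-2b}\le\varepsilon/(8T)$ of the same endpoint of $[0,1]$. ∎

### A.2 Finite-bit implementation

Store all features on one dyadic grid with $O(\log(1/\xi))$ fractional bits. To obtain (8), round the entries of $\Psi/(4dJ)$ symmetrically to the nearest multiples of $1/(4pJU^2)$, and add $I/(4JU^2)$. The rounding error has operator norm at most $1/(8JU^2)$. Thus $\Omega$ has a fixed denominator and polynomial bit length throughout the run.

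Step 2 is a strictly convex quadratic program with rational data. It is exactly solvable in polynomial time (Kozlov et al., 1979). Its input consists only of $\Omega$ and basic inequalities, so bit lengths do not compound across restarts. The other operations are rational linear programming, determinants, and matrix inversion.

The student stores only the final tables. Its predicted logits have polynomial magnitude, so a Taylor series evaluates each emission probability to the required precision in polynomial time. Each emitted bit uses a fixed number of fair coins.

## References

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75, 1987.

D. Angluin and M. Kharitonov. When won't membership queries help? *STOC*, 1991.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS* 38, 1989.

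A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *JACM* 47, 2000.

R. Bhattacharyya and S. Chakraborty. Property testing of joint distributions using conditional samples. *ACM Transactions on Computation Theory* 10, 2018.

C. Canonne, D. Ron, and R. Servedio. Testing probability distributions using conditional samples. *SIAM Journal on Computing* 44, 2015.

C. Canonne and R. Rubinfeld. Testing probability distributions underlying aggregated data. *ICALP*, 2014.

S. Chakraborty, E. Fischer, Y. Goldhirsh, and A. Matsliah. On the power of conditional samples in distribution testing. *ITCS*, 2013.

M. Fazel, H. Hindi, and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *American Control Conference*, 2003.

N. Golowich, A. Liu, and A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.

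M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

M. Kozlov, S. Tarasov, and L. Khachiyan. Polynomial solvability of convex quadratic programming. *Doklady Akademii Nauk SSSR* 248, 1979.

A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.

S. Mausberg. Learning low-logit-rank distributions. Preprint, 2026.

M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *JACM* 51, 2004.

A. Razborov and S. Rudich. Natural proofs. *JCSS* 55, 1997.
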